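# Exact Recovery in Spectral Graph Partitioning with an Overestimated Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering normally requires the number $k$ of clusters. Liu, Liu, Ng and Zhang proposed a method that takes only an overestimate $d\ge k$, and observed that it often returns the right clusters. We prove this for clusters with $m$-dimensional geometry, and show that overestimating improves robustness. On $N$-nearest-neighbor graphs of $n$ random points, their algorithm with a suitable penalty recovers the clusters exactly for every $d$ from $k$ up to order $n/N$. It tolerates adversarial edges whose weight at each point is of order $(Nd/n)^{2/m}$ times the degree. This exceeds the usual eigengap condition by a factor of order $d^{2/m}$, reaches a constant fraction of the degree, and is optimal for any method that clusters the rows of the first $d$ eigenvectors. For growing $d$, we find the exact critical value of the penalty. We also show that the success belongs to the algorithm and not to its optimization model: in dimension $m\ge2$, every global minimizer has a spurious cluster as soon as $d>k$.

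## 1. Introduction

Clustering is a standard step in the analysis of unlabeled or partly labeled data, and spectral methods are a common choice when the clusters are curved or elongated [20, 25]. Given a similarity matrix $A\in\mathbb R^{n\times n}$ with Laplacian $\mathcal L(A)=\mathrm{Diag}(A\mathbf 1)-A$, these methods solve
$$
\min_{H^\top H=I_d}\ \operatorname{tr}\big(H^\top\mathcal L(A)H\big) \tag{1.1}
$$
and then group the rows of $H$. Here $d$ is set to the number $k$ of clusters, which is seldom known.

To remove this requirement, Liu, Liu, Ng and Zhang [15] introduced the model
$$
\min_{Z,H}\ \operatorname{tr}\big(H^\top\mathcal L(A\circ Z)H\big)-\beta\operatorname{tr}(\bar AZ)
\quad\text{s.t.}\quad Z\in\mathcal S^n_A\cap[0,1]^{n\times n},\ \ H^\top H=I_d. \tag{CP}
$$
The matrix $\bar A$ is obtained from $A$ by multiplying the entries of must-link pairs by some $p\ge1$, and the output clusters are the connected components of the support of $Z$. They apply block coordinate descent to (CP), prove finite termination, and give conditions under which the must-links are met. Their main motivation, however, is that $d$ may exceed $k$. They support this by experiments with $\beta=(d-1)/n$, but give no recovery guarantee.

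The existing theory falls into two groups, and neither explains these experiments. The first group assumes that the links between clusters are weak compared with the algebraic connectivity of each cluster [3, 16, 20, 22]. The closest results are those of Ling and Strohmer [14] and of Boedihardjo, Deng and Strohmer [7]. They allow arbitrary clusters, but they use $k$, and they require the weight from each point to other clusters to be below a constant multiple of that connectivity. For geometric clusters the connectivity is very small, and the first $k$ eigenvectors can be misleading [18].

The second group uses further eigenvectors. This has long been advocated [2, 23], and it is provably useful in geometric block models, where the links between clusters are random [4, 5]. To our knowledge, no exact recovery guarantee of this kind is known for adversarial links. Wrong edges can also be filtered without eigenvectors, by comparing neighborhoods [21] or short random walks [12].

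In this paper, we determine when an overestimate suffices, for clusters that satisfy volume growth and Poincaré conditions. We obtain three results.

- The algorithm of [15] recovers the clusters exactly, and its noise tolerance is governed by the $(d+1)$st eigenvalue of the noiseless graph instead of the $(k+1)$st (Theorem 3.1). No eigengap is needed, and the order of the tolerance is optimal (Proposition 2.3).
- For random samples and growing $d$, the critical penalty is $\beta\sim d/n$ if the wrong edges join interior points, and $\beta\sim2d/n$ if they join points near the cluster boundaries (Theorem 4.3). In the latter case the default value of [15] succeeds.
- The global minimizers of (CP) behave differently (Theorem 2.5). For curves, they are correct until $d$ reaches order $n/N^2$. In dimension two and above, they are wrong for every $d>k$, with the same parameters for which the algorithm is correct.

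The analytic tools are the methods of Nash [19] and Moser [17], as adapted to graphs in [6, 10], and a Kato-type condition on the noise [1]. Regularity of graph eigenvectors without noise is studied in [8], and the comparison of eigenfunction embeddings with heat kernels appears in [13]. We prove the estimates that we need, since our graphs have unbounded degrees.

### 1.1. Notations

Similarity matrices are symmetric and nonnegative, with zero diagonal. The set $\mathcal S_A^n$ consists of the symmetric matrices supported in the support of $A$, and $\circ$ is the entrywise product. Eigenvalues are listed in increasing order. We write $\delta_x$ for a coordinate vector, $h_x=H^\top\delta_x$ for a row of $H$, and $\|\cdot\|$ for the Euclidean norm. A sum over $\{x,y\}$ runs over unordered pairs. Thus the objective of (CP) equals
$$
\sum_{\{x,y\}}Z_{xy}\big(A_{xy}\|h_x-h_y\|^2-2\beta\bar A_{xy}\big). \tag{1.2}
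$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $m,K$ below, or, for random samples, on the manifolds and the density.

### 1.2. Organization

Section 2 introduces the data model and analyzes the spectral embedding and the global minimizers of (CP). Section 3 proves exact recovery by the algorithm. Section 4 treats random samples, and Section 5 concludes. The longer proofs are given in the appendices.

## 2. Spectral embedding with an overestimated number of clusters

In this section, we show that the first $d$ eigenvectors keep neighboring points close and keep different clusters apart. We then study the global minimizers of (CP).

### 2.1. Data model

Let $V_1,\dots,V_k$ partition $\{1,\dots,n\}$ into the true clusters. We write
$$A=A^0+A^1,\qquad L_0=\mathcal L(A^0),\qquad L=\mathcal L(A),\qquad q=A^1\mathbf 1 .$$
The clean matrix $A^0$ has no entries between different clusters, and the noise $A^1$ is an arbitrary similarity matrix. A pair with $A^0_{xy}>0$ is a *clean edge*, and an edge between different clusters is a *cross edge*. Must-links are assumed to join points of the same cluster.

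**Definition 2.1.** Let $m\ge1$, $N\ge1$ and $K\ge2$. The clusters are *$(m,N,K)$-regular* if each carries a pseudometric $\rho$ whose closed balls $B(x,r)$, taken within the cluster of $x$, satisfy the following for all $x$ and all $r\ge1$.

(R1) $1/K\le\sum_yA^0_{xy}\le1$, and $\rho(x,y)\le1$ on every clean edge.

(R2) $|B(x,r)|\le KNr^m$. Also $|B(x,r)|\ge Nr^m/K$, unless $B(x,r)$ is a whole cluster.

(R3) For $\kappa\in\{1,2\}$ and every vector $f$, with mean $f_B$ on $B=B(x,r)$,
$$\sum_{y\in B}|f(y)-f_B|^\kappa\le Kr^\kappa\sum_{\{y,z\}\subset B(x,Kr)}A^0_{yz}|f(y)-f(z)|^\kappa .$$

Here $m$ is the dimension and $N$ is the number of points within the range of an edge. The pseudometric is not given to the algorithm. Scaling $A$ does not affect (CP), so the upper bound on the degrees is only a normalization. Section 4 shows that nearest-neighbor graphs are regular.

We call $d\ge k$ *admissible* if every cluster has at least $n/(Kd)$ points and, in case $d<(1+1/K)k$, at most $Kn/d$ points. If all clusters have at least $n/K$ points, then every $d\ge k$ is admissible. Define
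$$
R=\Big(\frac n{Nd}\Big)^{1/m},\qquad
\ell=\big\|(L_0+R^{-2}I)^{-1}q\big\|_\infty,\qquad
\omega=\log\big(e+N\max_{x,y}A^0_{xy}\big). \tag{2.1}
$$
A ball of radius $R$ holds about $n/d$ points, and $\lambda_{d+1}(L_0)$ has order $R^{-2}$ by Lemma A.2. The number $\omega$ is bounded for nearest-neighbor graphs.

We call $\ell$ the *leak*. It measures the noise met by a random walk on the clean graph within a time of order $R^2$. The inverse in (2.1) is entrywise nonnegative with row sums $R^2$. Hence $\ell$ does not increase when noise is removed, and
$$\ell\le R^2\|q\|_\infty . \tag{2.2}$$

### 2.2. Embedding analysis

In the rest of Sections 2 and 3, the clusters are $(m,N,K)$-regular and $d$ is admissible. The following theorem is proved in Appendix B.

**Theorem 2.2.** *There are $\epsilon_0,\theta_0,\alpha\in(0,1)$, depending only on $m$ and $K$, with the following property. If $\ell\le\epsilon_0$ and $\omega/R\le\epsilon_0$, then every solution $H$ of (1.1) satisfies:*

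(a) *$\|h_x\|^2\le Cd/n$ for all $x$.*

(b) *If $x$ and $y$ lie in the same cluster, then*
$$\|h_x-h_y\|\le C\sqrt{d/n}\,\Big[\Big(\frac{\rho(x,y)+\omega}{R}\Big)^{\alpha}+\ell\Big].$$

(c) *If $x$ and $y$ lie in different clusters, then $\|h_x-h_y\|^2>2\theta_0d/n$.*

The theorem does not claim that the eigenvectors of $L$ are close to those of $L_0$. The noise may be far larger than the spacing of the eigenvalues. We next show that the bound on the leak is optimal up to a constant.

**Proposition 2.3.** *Let there be two identical regular clusters, and let $A^1$ join each point $x$ to its copy $x'$ with weight $q_0$, so that $\ell=q_0R^2$. If $R\ge C$ and $\ell\ge C$, then every solution of (1.1) has $h_x=h_{x'}$ for all $x$. Hence every rule that gives equal labels to equal rows misclassifies at least half of the points.*

*Proof.* The matrix $L$ commutes with the exchange of the two copies. Its eigenvalues are $\mu_j=\lambda_{2j}(L_0)$ on even vectors and $\mu_j+2q_0$ on odd vectors. Lemma A.2(b) gives $\mu_d\le CR^{-2}$, which is less than $2q_0$ when $\ell$ is large. Thus all columns of $H$ are even. ∎

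**Remark 2.4.** (a) Take $q_0=\epsilon_0R^{-2}$ in this example, with $d$ larger than a constant and $\omega/R\le\epsilon_0$. The first $k=2$ eigenvectors then carry no information about the clusters, whereas the first $d$ eigenvectors separate them.

(b) No method tolerates $\|q\|_\infty=1/2$ in general. Let $B$ be the matrix of one regular cluster and let $S$ be the $2\times2$ exchange matrix. In
$$\tfrac12B\otimes(I\otimes I+S\otimes I+I\otimes S),$$
either of the last two terms can be declared to be the noise. The two choices give different partitions into two regular clusters, each a copy of $B$ with doubled points.

### 2.3. Model analysis

We now turn to the global minimizers. The proof of the next theorem is given in Appendix C.

**Theorem 2.5.** (a) *Under the assumptions of Theorem 2.2, if $CR^{-2}\le\beta\le\theta_0d/n$, then every global minimizer of (CP) outputs $V_1,\dots,V_k$.*

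(b) *Suppose that $\bar A=A$, $d\ge(1+1/K)k$, $R\ge1$ and $\ell\le1$. If $\beta>0$ and $\max\{\beta,d/n\}\le cR^{-2}$, then every global minimizer of (CP) outputs a cluster with at most $C$ points, which is smaller than every true cluster.*

**Remark 2.6.** The two cases are separated by the ratio
$$\Gamma=\frac{R^{-2}}{d/n}=NR^{m-2}.$$
Part (a) is available when $\Gamma$ is small, and part (b) applies to all $\beta\le d/n$ when $\Gamma$ is large. For $m=1$ we have $\Gamma=N^2d/n$. For $m\ge2$ we have $\Gamma\ge N$. Thus, if $N$ is large and the clusters have at least $n/K$ points, the model fails for every $d>k$ with $R\ge1$.

A larger penalty does not restore the ideal solution. By Theorem 2.2(a) and (1.2), if $\beta>Cd/n$, a global minimizer that keeps all clean edges keeps all cross edges too.

## 3. Exact recovery by the block coordinate descent algorithm

In this section, we show that the algorithm succeeds in every dimension, including the cases in which the global minimizers fail.

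### 3.1. Algorithm framework

We consider Algorithm 1 of [15] with exact subproblem solutions. Start from $Z^{(0)}=\operatorname{sign}(A)$. For $t\ge0$, let $H^{(t)}$ be any solution of (1.1) for the matrix $A\circ Z^{(t)}$. By (1.2), the update of $Z$ on each edge is
$$
Z^{(t+1)}_{xy}=\begin{cases}0,&\|h^{(t)}_x-h^{(t)}_y\|^2>2\beta\bar A_{xy}/A_{xy},\\ 1,&\|h^{(t)}_x-h^{(t)}_y\|^2<2\beta\bar A_{xy}/A_{xy},\\ Z^{(t)}_{xy},&\text{otherwise.}\end{cases} \tag{3.1}
$$
The algorithm stops when $Z$ does not change. This happens after finitely many steps, because every change lowers the objective and there are finitely many binary matrices.

### 3.2. Recovery analysis

**Theorem 3.1.** *For each $\theta\in(0,\theta_0]$ there is $\epsilon>0$, depending only on $m,K,\theta$, with the following property. Suppose that $\ell\le\epsilon$, $\omega/R\le\epsilon$ and $\beta\ge\theta d/n$.*

(a) *No iterate removes a clean edge. In particular, no true cluster is split, and every must-link pair stays in one output cluster.*

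(b) *If also $\beta\le\theta_0d/n$, then the components of $Z^{(t)}$ are exactly $V_1,\dots,V_k$ for every $t\ge1$. If the noise consists of cross edges only, then the algorithm stops after at most two eigenvector computations.*

*Proof.* We argue by induction. Suppose that $Z^{(t)}$ equals one on the clean edges, as it does for $t=0$. Then
$$A\circ Z^{(t)}=A^0+A^1\circ Z^{(t)}$$
has leak at most $\ell$, so Theorem 2.2 applies to $H^{(t)}$. By its part (b), every clean edge has squared length at most $C(\epsilon^\alpha+\epsilon)^2d/n$. This is less than $2\beta$ when $\epsilon$ is small. Since $\bar A\ge A$, the update (3.1) keeps these edges. Each cluster is connected by clean edges, by (R3) with $r$ large. This proves (a).

On a cross edge we have $\bar A_{xy}=A_{xy}$, and Theorem 2.2(c) gives a squared length greater than $2\theta_0d/n\ge2\beta$. Hence $Z^{(t+1)}$ vanishes on all cross edges. If every edge is a clean edge or a cross edge, then $Z^{(1)}=Z^{(2)}=\operatorname{sign}(A^0)$. ∎

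**Remark 3.2.** By (2.2) and Lemma A.2, the condition on the leak holds whenever
$$\|q\|_\infty\le c\,\epsilon\,\lambda_{d+1}(L_0).$$
The conditions in [7, 14] have $\lambda_{k+1}(L_0)$ in this place. For regular clusters of comparable sizes, the ratio of the two eigenvalues has order $(d/k)^{2/m}$. Our constants do not depend on $k$, and a larger $d$ also admits smaller clusters.

## 4. Nearest-neighbor graphs of random samples

In this section, we verify the assumptions for sampled data, and then find the critical value of $\beta$.

### 4.1. Sampling model and exact recovery

Let $\mathcal M$ be a disjoint union of $k$ compact connected smooth Riemannian manifolds of dimension $m$, possibly with smooth boundary. Draw $n$ independent points from a continuous positive density $\varrho$ on $\mathcal M$. In each component, form the mutual $N$-nearest-neighbor graph. Keep each edge independently with probability $\xi\in(0,1]$, and give it weight $1/(2\xi N)$. This defines $A^0$.

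The choice $\xi=1$ gives the usual graph. If $\xi^2N$ is small, most adjacent pairs have no common neighbor.

**Proposition 4.1.** *There is $K=K(\mathcal M,\varrho)$ such that, if $\xi N\ge C\log n$ and $N\le cn$, then with probability at least $1-n^{-2}$ the clusters are $(m,N,K)$-regular and each has at least $n/K$ points.*

*Proof.* Put $r_0=(N/n)^{1/m}$. For a small constant $\gamma$, let $\Omega_i$ be the Voronoi regions of a maximal $\gamma r_0$-separated subset of $\mathcal M$. By Chernoff's bound, each region holds between half and twice its expected number of points. Hence a ball of radius $r$, with $r$ between $4\gamma r_0$ and the diameter of its component, holds between $cnr^m$ and $Cnr^m$ points. These constants do not depend on $\gamma$.

Consequently, all $N$-nearest-neighbor radii lie in some interval $[c_1r_0,C_1r_0]$, and we may fix $\gamma=c_1/6$. Let $\rho$ be the distance divided by $C_1r_0$. This gives (R2) and the cluster sizes. Chernoff's bound for the degrees gives (R1).

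Write $i\sim j$ if the centers of $\Omega_i$ and $\Omega_j$ are within distance $3\gamma r_0$, allowing $i=j$. Before thinning, the points of $\Omega_i\cup\Omega_j$ then form a clique with order $N$ vertices. The matrix Chernoff bound [24] shows that a thinned clique on $n'$ vertices has unweighted algebraic connectivity at least $\xi n'/2$, except with probability $n'e^{-c\xi n'}$. Thus, on all these cliques,
$$
\frac1N\sum_{\{x,y\}}|f(x)-f(y)|^\kappa\le C\sum_{\{x,y\}}A^0_{xy}|f(x)-f(y)|^\kappa \tag{4.1}
$$
for $\kappa=2$. Applying this to the indicators of level sets and integrating gives $\kappa=1$.

Let $f_i$ be the sample mean of $f$ on $\Omega_i$, and put $D_i=\sum_{j\sim i}|f_i-f_j|$. By (4.1) and Jensen's inequality,
$$\sum_{x\in\Omega_i}|f(x)-f_i|^\kappa+ND_i^\kappa$$
is at most $C$ times the edge sum over the regions $\Omega_j$ with $j\sim i$.

Let $F=\sum_jf_j\psi_j$, where $\psi_j$ is a $C/r_0$-Lipschitz partition of unity subordinate to the balls of radius $2\gamma r_0$ about the centers. On $\Omega_i$ we have $|F-f_i|+r_0|\nabla F|\le CD_i$. Condition (R3) now follows from the Poincaré inequality of $\mathcal M$,
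$$\inf_a\int_{B_{\mathcal M}(x,r)}|F-a|^\kappa\le Cr^\kappa\int_{B_{\mathcal M}(x,Cr)}|\nabla F|^\kappa ,$$
because each region has volume of order $r_0^m$ and order $N$ points. ∎

Theorem 3.1 and (2.2) yield the following consequence.

**Corollary 4.2.** *In the setting of Proposition 4.1, fix $\theta\in(0,\theta_0]$. There is $\epsilon>0$ such that, with probability at least $1-n^{-2}$, the algorithm with $\beta=\theta d/n$ outputs the true clusters simultaneously for all $d$ and $A^1$ satisfying*
$$k\le d\le\frac{\epsilon n}{N\log^m(e/\xi)},\qquad \|A^1\mathbf 1\|_\infty\le\epsilon\Big(\frac{Nd}n\Big)^{2/m}.$$

The noise may be chosen after the sample is seen. For $\xi=1$ and the largest $d$, an adversary may add a constant fraction of the degree at every point.

### 4.2. Choice of the parameter $\beta$

Let $\xi=1$ and $n\to\infty$, with
$$N/\log n\to\infty,\qquad d\to\infty,\qquad d=o(n/N),\qquad \ell\le\epsilon_n\to0. \tag{4.2}$$
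Fix any sequence $b_n\to\infty$. A point is *interior* if its distance to $\partial\mathcal M$ is at least $b_nd^{-1/m}$, and *peripheral* if this distance is at most $d^{-1/m}/b_n$. Set $\iota(x)=1$ in the first case and $\iota(x)=2$ in the second. The next theorem is proved in Appendix D.

**Theorem 4.3.** *Assume (4.2). Almost surely, the following statements hold uniformly in the noise and in the choice of eigenvectors.*

(a) *If $x$ and $y$ lie in different clusters, and each is interior or peripheral, then*
$$\|h_x-h_y\|^2=\big(\iota(x)+\iota(y)+o(1)\big)\,d/n .$$

(b) *Suppose that $\beta n/d\to\theta>0$. Let $\theta^*=1$ if all endpoints of cross edges are interior, and $\theta^*=2$ if all are peripheral. For large $n$, the algorithm outputs the true clusters if $\theta<\theta^*$, and removes no cross edge if $\theta>\theta^*$.*

**Remark 4.4.** The default $\beta=(d-1)/n$ of [15] has $\theta=1$. It lies in the middle of the successful range when the wrong edges join the rims of the clusters. It is exactly critical when they join interior points. The value $\beta=d/(2n)$ succeeds in both cases.

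## 5. Conclusions and discussions

For clusters with regular geometry, an overestimate of the number of clusters suffices for exact recovery. Each increase of $d$ shortens the time for which a random walk must avoid the noise, so the tolerance grows with $d$, at the optimal rate. In dimension at least two, the correct output is a blockwise minimizer of (CP) that is not global. Replacing the algorithm by a global solver would make the clustering worse.

Our analysis assumes a common dimension and exact eigenvector computations. It does not cover high-dimensional data for which $R$ is below a constant. For bounded $d$, it guarantees the removal of cross edges only for $\beta\le\theta_0d/n$, and we have not determined the best $\theta_0$.

## Appendix A. Estimates for regular clusters

Throughout, the clusters are regular, $d$ is admissible and $R\ge1$. Write $\mathcal E(f)=f^\top L_0f$, and let $X_t$ be the random walk with generator $-L_0$.

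**Lemma A.1.** *For $r\ge1$, the clusters can be partitioned into cells, each of which is a whole cluster or has at least $Nr^m/K$ points, so that the projection $\Pi_r$ onto cell averages satisfies*
$$\|f-\Pi_rf\|_\kappa^\kappa\le Cr^\kappa\sum_{\{x,y\}}A^0_{xy}|f(x)-f(y)|^\kappa,\qquad\kappa=1,2. \tag{A.1}$$
*If $r\le R$, then every cell has at least $Nr^m/K$ points.*

*Proof.* In each cluster, take the Voronoi cells of a maximal set of centers at mutual distances greater than $2r$. The cell of a center $x$ lies between $B(x,r)$ and $B(x,2r)$. By (R2), the balls $B(x,2Kr)$ have bounded overlap. Summing (R3) over the balls $B(x,2r)$ gives (A.1). The last statement holds because every cluster has at least $NR^m/K$ points. ∎

**Lemma A.2.** (a) *We have $L_0\succeq cR^{-2}(I-\Pi)$ for an orthogonal projection $\Pi$ of rank at most $d$. If $d\ge(1+1/K)k$, the rank is at most $(1-2\gamma)d$, where $\gamma=1/(4K+4)$.*

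(b) *If $R\ge C$, then $\lambda_{2d}(L_0)\le CR^{-2}$.*

(c) *We have $\|q\|_\infty\le2\ell$ and $L\preceq(1+2\ell)L_0+2\ell R^{-2}I$.*

(d) *For $t\ge0$ and every vector $f$,*
$$\Big\|\int_0^te^{-sL_0}q\,ds\Big\|_\infty\le e^{t/R^2}\ell,\qquad\|(e^{-tL}-e^{-tL_0})f\|_1\le2e^{t/R^2}\ell\,\|f\|_1 .$$

*Proof.* (a) Take $\Pi=\Pi_r$ with $r=C_1R$ and $C_1$ large. There are at most $k+KdC_1^{-m}$ cells. If $d\ge(1+1/K)k$, then $k\le(1-4\gamma)d$ and the claim follows. Otherwise every cluster has at most $Kn/d<Nr^m/K$ points, so there are exactly $k$ cells.

(b) Take $r=cR\ge1$ with $KN(5r)^m\le n/(2d)$. We can greedily choose $2d$ points such that any two in the same cluster are more than $5r$ apart. Around each chosen point $x$, consider the function $\min\{1,(2-\rho(x,\cdot)/r)_+\}$. The supports are disjoint, and no clean edge joins two of them. Each function has squared norm at least $Nr^m/K$ and energy at most $|B(x,2r)|/r^2$. The min-max principle gives the claim.

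(c) The nonnegative matrix $(L_0+R^{-2}I)^{-1}\mathrm{Diag}(q)$ has row sums at most $\ell$, so its spectral radius is at most $\ell$. Therefore $\mathrm{Diag}(q)\preceq\ell(L_0+R^{-2}I)$. The diagonal entries give the first claim, and $\mathcal L(A^1)\preceq2\,\mathrm{Diag}(q)$ gives the second.

(d) The first bound follows from $(L_0+R^{-2}I)^{-1}=\int_0^\infty e^{-s/R^2}e^{-sL_0}ds$. For the second, use
$$e^{-tL_0}-e^{-tL}=\int_0^te^{-(t-s)L}\mathcal L(A^1)e^{-sL_0}\,ds .$$
Both semigroups are symmetric and stochastic, and $\|\mathcal L(A^1)g\|_1\le2\sum_xq_x|g(x)|$. ∎

Let $\nu_x=A^0\delta_x/\sum_yA^0_{xy}$ be the law of the first jump from $x$. By (R1), $\|\nu_x\|^2\le Ke^\omega/N$.

**Lemma A.3.** *There is $t_0=C\omega\ge1$ such that the following statements hold.*

(a) *For $t_0\le t\le R^2$, we have $\|e^{-tL}\nu_x\|^2\le C/(Nt^{m/2})$. The same holds for $L_0$.*

(b) *For $t_0^2\le t\le R^2$ and $r>0$, the walk started from $x$ or from $\nu_x$ satisfies*
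$$\sup_{s\le t}\mathbb E\,\rho(x,X_s)\le C\sqrt t,\qquad \mathbb P\Big(\sup_{s\le t}\rho(x,X_s)>r\Big)\le C\sqrt t/r .$$

*Proof.* (a) For $1\le r\le R$, Lemma A.1 and $L\succeq L_0$ give
$$\|f\|^2\le Cr^2f^\top Lf+\frac{K\|f\|_1^2}{Nr^m}.$$
Thus the nonincreasing function $\phi(t)=\|e^{-tL}\nu_x\|^2$ satisfies $\phi'\le-c\phi/r^2$ as long as $\phi\ge2K/(Nr^m)$. With $r=1$, it falls to $2K/N$ within time $C\omega$. With $r=2,4,8,\dots$, it falls to $2K/(Nr^m)$ within time $C\omega+Cr^2$. This proves (a).

(b) Start from $\nu_x$, and let $p_s$ be the law of $X_s$. Put
$$M(s)=\mathbb E\,\rho(x,X_s),\qquad U(s)=-\sum_yp_s(y)\log p_s(y).$$
Since $U\ge-\log\|p_s\|^2$, part (a) allows us to choose a constant $C_1$ with
$$D(s):=U(s)-\log(Ns^{m/2})+C_1\ge0\qquad\text{on }[t_0,R^2].$$
By (R2), $\sum_ye^{-\rho(x,y)/u}\le CNu^m$ for $u\ge1$. Gibbs' inequality with $u=1+M(s)$ therefore gives
$$D(s)\le C+m\log\frac{1+M(s)}{\sqrt s}. \tag{A.2}$$

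Next, $U'=\sum_{\{y,z\}}A^0_{yz}(p_s(y)-p_s(z))(\log p_s(y)-\log p_s(z))$. By (R1) and the Cauchy–Schwarz inequality,
$$M'\le\sum_{\{y,z\}}A^0_{yz}|p_s(y)-p_s(z)|\le\sqrt{U'}\le\frac1{2\sqrt s}+\frac{\sqrt s}2U'\le\frac C{\sqrt s}+\frac{\sqrt s}2D' .$$
Let $J=2+t_0+\int_{t_0}^t\sqrt{U'}$. Since $M(s)\le1+s$, we have $1+M(s)\le J$ for all $s\le t$. Integration by parts, $D\ge0$ and $t_0\le\sqrt t$ give $J\le C\sqrt t\,(1+D(t))$. Together with (A.2), this forces $J\le C\sqrt t$.

The same bound holds for the walk started from $x$, which waits at $x$ and then restarts from $\nu_x$. Finally, let $\sigma$ be the exit time from $B(x,r)$. On $\{\sigma\le t\}$ we have $r<\rho(x,X_t)+\rho(X_\sigma,X_t)$. Taking expectations and using the strong Markov property proves the last claim. ∎

**Lemma A.4.** *There is $\alpha_0\in(0,1)$ such that, if $r\le R$ and $L_0g=0$ on $B(x,r)$, then for all $y$ in the cluster of $x$,*
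$$|g(x)-g(y)|\le C\Big(\frac{\rho(x,y)+\omega}r\Big)^{\alpha_0}\|g\|_\infty .$$

*Proof.* Let $Ct_0\le s\le r/(5K)$ and $B=B(x,2s)$. Suppose first that $g\ge0$ on $B(x,5Ks)$ and that $g\ge1$ on at least half of $B$. We claim that $g\ge c$ on $B(x,s)$.

Put $w=g+\eta$ with $\eta\in(0,1)$. Let $\chi$ be a $1/(2Ks)$-Lipschitz cutoff that equals one on $B(x,2Ks)$ and vanishes outside $B(x,4Ks)$. We test $L_0w=0$ against $\chi^2/w$, using the identity
$$(w_y-w_z)\Big(\frac{\chi_y^2}{w_y}-\frac{\chi_z^2}{w_z}\Big)=(\chi_y-\chi_z)^2-w_yw_z\Big(\frac{\chi_y}{w_y}-\frac{\chi_z}{w_z}\Big)^2 .$$
Since $(\log a-\log b)^2\le(a-b)^2/(ab)$, we obtain
$$\sum_{\{y,z\}\subset B(x,2Ks)}A^0_{yz}(\log w_y-\log w_z)^2\le\mathcal E(\chi)\le CNs^{m-2}.$$
The function $v=(-\log w)_+$ vanishes on half of $B$, so (R3) gives $\sum_Bv^2\le CNs^m$. Moreover, $0\le v\le\log(1/\eta)$ on $B(x,5Ks)$, and $L_0v\le0$ on $B$ by convexity.

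Let $y\in B(x,s)$, so that $v(y)\le\nu_y^\top v$. Start the walk from $\nu_y$, and stop it at time $t=c_1s^2$ or when it leaves $B$. By Lemma A.3(b), we can choose $c_1$ so that it leaves $B$ with probability at most $1/2$. Optional stopping and Lemma A.3(a) give
$$v(y)\le\tfrac12\log(1/\eta)+\|e^{-tL_0}\nu_y\|\Big(\sum_Bv^2\Big)^{1/2}\le\tfrac12\log(1/\eta)+C_2 .$$
Thus $g(y)\ge e^{-C_2}\sqrt\eta-\eta$. The choice $\sqrt\eta=e^{-C_2}/2$ proves the claim.

For general $g$, let $a<b$ be its extreme values on $B(x,5Ks)$. The claim applies to $2(g-a)/(b-a)$ or to $2(b-g)/(b-a)$. Hence the oscillation of $g$ on $B(x,s)$ is at most $(1-c)(b-a)$. Iterating from scale $r$ down to scale $\max\{\rho(x,y),Ct_0\}$ proves the lemma. If the latter scale exceeds $r/(5K)$, the bound is trivial. ∎

## Appendix B. Proof of Theorem 2.2

By Lemma A.2,
$$\lambda_d(L)\le CR^{-2},\qquad\lambda_{d+1}(L)\ge cR^{-2}.$$
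The range of $H$ is invariant under $L$. The spectrum of $L$ is at most $\lambda_d(L)$ on this range, and at least $\lambda_{d+1}(L)$ on its orthogonal complement.

Put $\Theta=\max_x\|h_x\|$. We have $LH=H(H^\top LH)$ and $L_0=L-\mathcal L(A^1)$. Therefore
$$\|H^\top L_0\delta_x\|\le(CR^{-2}+2q_x)\,\Theta . \tag{B.1}$$
Since $L_0\delta_x=(\sum_yA^0_{xy})(\delta_x-\nu_x)$, it follows from (R1) and Lemma A.2(c) that
$$\|h_x-H^\top\nu_x\|\le C(R^{-2}+\ell)\,\Theta . \tag{B.2}$$

(a) By Lemma A.3(a),
$$\|H^\top\nu_x\|\le e^{R^2\lambda_d(L)}\|e^{-R^2L}\nu_x\|\le C\sqrt{d/n}.$$
For small $\epsilon_0$, the right side of (B.2) is at most $\Theta/2$. Hence $\Theta\le C\sqrt{d/n}$.

(b) Put $\zeta=(\rho(x,y)+\omega)/R$. By (a), we may assume that $\zeta$ is smaller than a constant of our choice. Let $r=\sqrt\zeta R\ge\omega$, and let $\sigma$ be the exit time from $B=B(x,r)$.

From any point $z$, the walk jumps by time $2K$ with probability at least $1-e^{-2}$. After a further time $t'=C_1r^2$, it lies in $B$ with probability at most $|B|^{1/2}\|e^{-t'L_0}\nu_z\|$. By Lemma A.3(a), this is at most $1/4$ for a suitable $C_1$. Thus $\mathbb P_z(\sigma\le t)\ge1/2$ for all $z$, where $t=2K+t'\le C\zeta R^2\le R^2$. The Markov property and Lemma A.2(d) now give
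$$\mathbb E_z\int_0^\sigma\big(R^{-2}+q(X_s)\big)\,ds\le2\big(tR^{-2}+e\ell\big)\le C(\zeta+\ell). \tag{B.3}$$

Let $u=Ha$ for a unit vector $a$, and put $g(z)=\mathbb E_zu(X_\sigma)$. Then $L_0g=0$ on $B$ and $\|g\|_\infty\le\Theta$. By Dynkin's formula, (B.1) and (B.3),
$$\|u-g\|_\infty\le C(\zeta+\ell)\,\Theta .$$
Lemma A.4 gives $|g(x)-g(y)|\le C\zeta^{\alpha_0/2}\Theta$. Maximizing over $a$ proves (b) with $\alpha=\alpha_0/2$.

(c) Put $b=\nu_x-\nu_y$ and $t=TR^2$, where the integer $T\ge2$ is chosen below. By Lemma A.3(b) and the Markov property, the walk started from $\nu_x$ has $\mathbb E\rho(x,X_t)\le C_1TR$. It therefore lies in $S=B(x,4C_1TR)$ at time $t$ with probability at least $3/4$. The walk started from $\nu_y$ never visits $S$. By Lemma A.2(d),
$$\mathbf 1_S^\top e^{-tL}b\ge\tfrac34-4e^T\ell\ge\tfrac12,$$
provided that $\ell\le e^{-T}/16$. Since $|S|\le CT^mn/d$, we obtain
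$$\|e^{-tL}b\|^2\ge cT^{-m}d/n .$$

On the other hand, split $b$ along the range of $H$ and its complement. Lemma A.3(a) gives
$$\|e^{-tL}b\|^2\le\|H^\top b\|^2+e^{-2(T-1)R^2\lambda_{d+1}(L)}\|e^{-R^2L}b\|^2\le\|H^\top b\|^2+Ce^{-cT}d/n .$$
Fix $T$ so that the last term is at most half of the lower bound. Then $\|H^\top b\|^2\ge cd/n$. Finally, choose $\epsilon_0$ small enough, depending on $T$, and apply (B.2) at $x$ and $y$. This proves (c). ∎

## Appendix C. Proof of Theorem 2.5

Let $(Z,H)$ be a global minimizer, and put $\tau=2\beta$. Write $\Sigma_d(M)$ for the sum of the $d$ smallest eigenvalues of $M$. This function is concave, being a minimum of linear functions.

(a) Let $Z'$ be obtained from $Z$ by setting all clean edges to one. Put
$$L'=\mathcal L(A\circ Z'),\qquad\Delta=L'-\mathcal L(A\circ Z),\qquad W=\sum_{\{x,y\}}A_{xy}(Z'_{xy}-Z_{xy}).$$
Let $Y=(L'^{\dagger})^{1/2}\Delta(L'^{\dagger})^{1/2}$, where $\dagger$ denotes the pseudoinverse. Then $0\preceq Y\preceq I$.

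By (R3) with $r=1$, every clean edge satisfies $(f(x)-f(y))^2\le C\mathcal E(f)\le Cf^\top L'f$ for all $f$. Hence $(\delta_x-\delta_y)^\top L'^\dagger(\delta_x-\delta_y)\le C$, and so $\operatorname{tr}Y\le CW$.

Let $Y_s$ be the spectral projection of $Y$ onto the eigenvalues above $s$. Then
$$\mathcal L(A\circ Z)=\int_0^1L'^{1/2}(I-Y_s)L'^{1/2}\,ds .$$
Each integrand is positive semidefinite and differs from $L'$ by a matrix of rank at most $\operatorname{rank}Y_s$. By interlacing, its value of $\Sigma_d$ is at least $\Sigma_d(L')-\lambda_d(L')\operatorname{rank}Y_s$. Since $\int_0^1\operatorname{rank}Y_s\,ds=\operatorname{tr}Y$ and $\lambda_d(L')\le\lambda_d(L)$, concavity gives
$$\Sigma_d(\mathcal L(A\circ Z))\ge\Sigma_d(L')-CR^{-2}W .$$
Passing from $Z$ to $Z'$ lowers the penalty term by at least $\tau W$. If $\beta R^2$ is large, optimality therefore forces $W=0$.

Thus $Z$ keeps all clean edges, and Theorem 2.2 applies to $A\circ Z$. By its part (c), the coefficient of every cross edge in (1.2) is positive. Hence $Z$ vanishes on all cross edges.

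(b) By (1.2), $H$ minimizes
$$\mathcal F(H)=\sum_{\{x,y\}}A_{xy}\min\{\|h_x-h_y\|^2,\tau\}.$$
Call an edge *long* if $\|h_x-h_y\|^2>\tau$, and *short* otherwise. The matrix $Z$ vanishes on long edges. By Lemma A.2(c), all degrees of $A$ are at most $3$. Comparison with a matrix of $d$ coordinate vectors gives $\mathcal F(H)\le3\tau d$. Consequently,
$$\sum_{\rm long}A^0_{xy}\le3d,\qquad\sum_{\rm short}A^0_{xy}\|h_x-h_y\|^2\le3\tau d. \tag{C.1}$$

We first show that $\max_x\|h_x\|^2>\eta$ for a small constant $\eta\in(0,1)$. Suppose otherwise. Put $a_0=16Kd/n$. For $a=2^ja_0\le\eta$ with $j\ge0$, let
$$r_a=\max\Big\{1,\Big(\frac{16K}{Na}\Big)^{1/m}\Big\}\le R,\qquad S_a=\{x:\|h_x\|^2\ge a\}.$$
We have $r_a\sqrt a\le C$. For $m\ge2$, this follows from $a\le1\le N$. For $m<2$, it follows from $r_a\sqrt a\le\max\{1,R\sqrt{a_0}\}$ and $d/n\le R^{-2}$.

Define $g^a_x=\chi_xh_x$, with $\chi_x\in[0,1]$, by
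$$\|g^a_x\|=\min\{\sqrt a,\,(2\|h_x\|-\sqrt a)_+\}.$$
This is a $2$-Lipschitz function of $h_x$. Every cell $Q$ at scale $r_a$ has at least $16/a$ points. Since $\|H^\top(\chi\mathbf 1_Q)\|\le|Q|^{1/2}$, the mean of $g^a$ on $Q$ has norm at most $\sqrt a/4$.

Inequality (A.1) with $\kappa=1$ extends to vector-valued functions, by averaging over one-dimensional projections. It gives
$$a|S_a|\le Cr_a\sqrt a\sum_{\{x,y\}}A^0_{xy}\|g^a_x-g^a_y\|. \tag{C.2}$$

We sum (C.2) over $a$. By (C.1), the long edges contribute at most $Cd\sum_ar_aa\le Cd\sqrt\eta$. A short edge contributes only when $\sqrt a<2\max\{\|h_x\|,\|h_y\|\}$. Summing the geometric series, and then using the Cauchy–Schwarz inequality with $\sum_x\|h_x\|^2=d$, we bound the contribution of the short edges by
$$CR\sum_{\rm short}A^0_{xy}(\|h_x\|+\|h_y\|)\|h_x-h_y\|\le CdR\sqrt\tau .$$
With $\gamma$ as in Lemma A.2(a), and with $\eta$ and $R^2\tau$ small, we conclude that
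$$\sum_x(\|h_x\|^2-a_0)_+\le\sum_aa|S_a|\le\gamma d .$$

Project each row of $H$ onto the ball of radius $\sqrt{a_0}$, and call the result $\widetilde H$. Then $0\preceq\widetilde H\widetilde H^\top\preceq I$ and $\operatorname{tr}(\widetilde H\widetilde H^\top)\ge(1-\gamma)d$. Lemma A.2(a) and (C.1) give
$$c\gamma dR^{-2}\le\operatorname{tr}(\widetilde H^\top L_0\widetilde H)\le3\tau d+12a_0d .$$
This is impossible when $R^2\max\{\beta,d/n\}$ is small. Hence some point $x$ has $\|h_x\|^2>\eta$.

Every $y$ with $\|h_y-h_x\|\le\sqrt\eta/2$ satisfies $\langle h_y,h_x/\|h_x\|\rangle\ge\sqrt\eta/2$. Since $H^\top H=I_d$, there are at most $4/\eta$ such points.

Suppose that the output cluster of $x$ had more than $4/\eta$ points. It would contain a set of $\lfloor4/\eta\rfloor+1$ points, including $x$, connected by short edges. All their rows would lie within $4\sqrt\tau/\eta$ of $h_x$. This is at most $\sqrt\eta/2$ when the constant $c$ in the statement is small, which is a contradiction.

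The cluster of $x$ therefore has at most $4/\eta$ points. Every true cluster has at least $n/(Kd)\ge1/(cK)>4/\eta$ points. ∎

## Appendix D. Proof of Theorem 4.3

Part (b) follows from part (a), Theorem 3.1(a) and the update (3.1), because every iterate keeps the clean edges and has leak at most $\ell$. We prove (a) by a local version of the variational convergence argument in [11].

*Rescaling.* Choose $\eta_n\to0$ with $\eta_n^{m+2}N/\log n\to\infty$. Partition $\mathcal M$ into the Voronoi regions of a maximal $\eta_n(N/n)^{1/m}$-separated set. Almost surely, for all large $n$, Proposition 4.1 holds and every region contains $1\pm\eta_n$ times its expected number of points. Fix such a sequence of samples.

Take arbitrary sequences of noise matrices, solutions $H$, and pairs $x,y$ as in (a). It suffices to prove the claim along a subsequence. By Lemma A.2, we may assume that $R^2\lambda_d(L)\to\Lambda<\infty$, and that $\iota(x)$ and $\iota(y)$ are constant.

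Let $\upsilon$ be the volume of the unit ball of $\mathbb R^m$, and put $r_*=(N/(\upsilon n\varrho(x)))^{1/m}$. If $x$ is interior, use normal coordinates at $x$. If it is peripheral, use boundary normal coordinates at the nearest boundary point. Divide the coordinates by $Rr_*$, which has order $d^{-1/m}\to0$. The rescaled cluster exhausts a domain $\Omega$, which is $\mathbb R^m$ or a half-space respectively, and $x$ tends to the origin.

Let $\mu_n$ give mass $\upsilon d/n$ to each sample point, and let $\langle\cdot,\cdot\rangle_n$ be the associated inner product. On bounded sets, the regions have diameter $o(1/R)$, and their $\mu_n$-mass is $1+o(1)$ times their Lebesgue measure. All clean edges have length $O(1/R)$. Outside a boundary layer of width $O(1/R)$, the $N$-nearest-neighbor radii equal $(1+o(1))/R$. The rescaled energy is
$$\mathcal D_n(u):=R^2\langle u,L_0u\rangle_n=\frac{R^{m+2}}{4\upsilon}\iint_{A^0_{zz'}>0}(u(z)-u(z'))^2\,d\mu_n\,d\mu_n .$$

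*Convergence of the energies.* For $u\in C_c^\infty(\mathbb R^m)$, Taylor's formula gives
$$\mathcal D_n(u)\to a_m\int_\Omega|\nabla u|^2,\qquad a_m=\frac1{4(m+2)}.$$

Conversely, let $u_n$ have bounded norm and energy, and let $\tilde u_n$ equal the sample mean of $u_n$ on each region. Along a subsequence, $\tilde u_n$ converges weakly in $L^2$ on bounded sets to some $u$. Then $\int_\Omega u^2\le\liminf\|u_n\|_n^2$, and $\langle\varphi,u_n\rangle_n\to\int_\Omega\varphi u$ for every $\varphi\in C_c(\overline\Omega)$.

For $\Omega'\Subset\Omega$ and $\gamma<1$, Jensen's inequality on pairs of regions gives
$$\mathcal D_n(u_n)\ge\frac{1-o(1)}{4\upsilon}\int_{\Omega'}\int_{|w|\le\gamma}R^2\big(\tilde u_n(z+w/R)-\tilde u_n(z)\big)^2\,dw\,dz .$$
The difference quotients are bounded in $L^2$ and converge to $w\cdot\nabla u$ as distributions. Weak lower semicontinuity, followed by $\Omega'\uparrow\Omega$ and $\gamma\uparrow1$, yields $\liminf\mathcal D_n(u_n)\ge a_m\int_\Omega|\nabla u|^2$.

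*Convergence of the spectral measures.* For $s>0$ and $\varphi\in C_c(\overline\Omega)$,
$$\langle\varphi,(sI+R^2L_0)^{-1}\varphi\rangle_n=\max_u\big\{2\langle\varphi,u\rangle_n-s\|u\|_n^2-\mathcal D_n(u)\big\}.$$
The two limits above show that this converges to the corresponding quantity for $-a_m\Delta$ on $\Omega$, with the Neumann boundary condition. Since also $\|\varphi\|_n^2\to\int_\Omega\varphi^2$, the spectral measure of $R^2L_0$ at $\varphi$ converges weakly to that of $-a_m\Delta$.

Construct $\varphi'$ near $y$ in the same way. Since $x$ and $y$ lie in different blocks of $L_0$, the spectral measure at $\varphi-\varphi'$ is the sum of those at $\varphi$ and $\varphi'$. For $\psi=\varphi$ or $\psi=\varphi-\varphi'$, Lemma A.2(d) gives
$$\big|\langle\psi,(e^{-tR^2L}-e^{-tR^2L_0})\psi\rangle_n\big|\le2e^t\ell\,\|\psi\|_\infty\int|\psi|\,d\mu_n\to0$$
for each $t\ge0$. Thus the spectral measures of $R^2L$ have the same limits. These limits have no atoms.

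The projection $P=HH^\top$ lies between the spectral projections of $L$ onto $[0,\lambda_d(L))$ and $[0,\lambda_d(L)]$. Hence
$$\|P\varphi\|_n^2\to I(\varphi),\qquad\|P(\varphi-\varphi')\|_n^2\to I(\varphi)+I(\varphi'), \tag{D.1}$$
where $I$ is the quadratic form of the spectral projection of $-a_m\Delta$ onto $[0,\Lambda]$.

*Pointwise values.* On $\mathbb R^m$, this projection has a continuous kernel with a constant diagonal value $I_0=I_0(\Lambda)$. On the half-space, reflection shows that the diagonal value at the boundary is $2I_0$.

Take $\varphi\ge0$ with integral one over $\Omega$ and support in the ball of radius $\delta$ about the origin. By Theorem 2.2(a) and (b),
$$\|P\varphi\|_n^2=\frac n{\upsilon d}\Big\|\int\varphi(z)\,h_z\,d\mu_n(z)\Big\|^2=\frac n{\upsilon d}\|h_x\|^2+O(\delta^\alpha)+o(1).$$
The same argument applies to $\varphi-\varphi'$. Letting $n\to\infty$ and then $\delta\to0$ in (D.1), we obtain
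$$\frac nd\|h_x\|^2\to\iota(x)\,\upsilon I_0,\qquad\frac nd\|h_x-h_y\|^2\to\big(\iota(x)+\iota(y)\big)\upsilon I_0 .$$

The first limit holds with $\iota(x)=1$ for every sequence of points at distance at least $d^{-1/(2m)}$ from $\partial\mathcal M$, and hence uniformly on such points. Only $o(n)$ points are excluded, and they satisfy Theorem 2.2(a). Since $\sum_x\|h_x\|^2=d$, it follows that $\upsilon I_0=1$. ∎

## References

[1] M. Aizenman and B. Simon, Brownian motion and Harnack inequality for Schrödinger operators, *Comm. Pure Appl. Math.* 35 (1982).

[2] C. J. Alpert and S.-Z. Yao, Spectral partitioning: the more eigenvectors, the better, *Proc. DAC*, 1995.

[3] E. Arias-Castro, Clustering based on pairwise distances when the data is of mixed dimensions, *IEEE Trans. Inform. Theory* 57 (2011).

[4] K. Avrachenkov, A. Bobu and M. Dreveton, Higher-order spectral clustering for geometric graphs, *J. Fourier Anal. Appl.* 27 (2021).

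[5] K. Avrachenkov, L. S. Sibemberg and A. Van Werde, Spectral graph clustering with inhomogeneous latent geometry, arXiv:2608.11321, 2026.

[6] M. T. Barlow, Random walks on supercritical percolation clusters, *Ann. Probab.* 32 (2004).

[7] M. Boedihardjo, S. Deng and T. Strohmer, A performance guarantee for spectral clustering, *SIAM J. Math. Data Sci.* 3 (2021).

[8] J. Calder, N. García Trillos and M. Lewicka, Lipschitz regularity of graph Laplacians on random data clouds, *SIAM J. Math. Anal.* 54 (2022).

[9] T. Coulhon and L. Saloff-Coste, Variétés riemanniennes isométriques à l'infini, *Rev. Mat. Iberoamericana* 11 (1995). The discretization argument in Proposition 4.1 follows this paper.

[10] T. Delmotte, Parabolic Harnack inequality and estimates of Markov chains on graphs, *Rev. Mat. Iberoamericana* 15 (1999).

[11] N. García Trillos and D. Slepčev, A variational approach to the consistency of spectral clustering, *Appl. Comput. Harmon. Anal.* 45 (2018).

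[12] D. Harel and Y. Koren, On clustering using random walks, *Proc. FSTTCS*, 2001.

[13] P. W. Jones, M. Maggioni and R. Schul, Manifold parametrizations by eigenfunctions of the Laplacian and heat kernels, *Proc. Natl. Acad. Sci. USA* 105 (2008).

[14] S. Ling and T. Strohmer, Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering, *Found. Comput. Math.* 20 (2020).

[15] W. Liu, X. Liu, M. K. Ng and Z. Zhang, A graph-partitioning based continuous optimization approach to semi-supervised clustering problems, arXiv:2503.04447, 2025.

[16] M. Maggioni and J. M. Murphy, Learning by unsupervised nonlinear diffusion, *J. Mach. Learn. Res.* 20 (2019).

[17] J. Moser, A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations, *Comm. Pure Appl. Math.* 13 (1960).

[18] B. Nadler and M. Galun, Fundamental limitations of spectral clustering, *Proc. NIPS*, 2006.

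[19] J. Nash, Continuity of solutions of parabolic and elliptic equations, *Amer. J. Math.* 80 (1958).

[20] A. Y. Ng, M. I. Jordan and Y. Weiss, On spectral clustering: analysis and an algorithm, *Proc. NIPS*, 2001.

[21] S. Parthasarathy, D. Sivakoff, M. Tian and Y. Wang, A quest to unravel the metric structure behind perturbed networks, *Proc. SoCG*, 2017.

[22] R. Peng, H. Sun and L. Zanetti, Partitioning well-clustered graphs: spectral clustering works!, *SIAM J. Comput.* 46 (2017).

[23] N. Rebagliati and A. Verri, Spectral clustering with more than K eigenvectors, *Neurocomputing* 74 (2011).

[24] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).

[25] U. von Luxburg, A tutorial on spectral clustering, *Stat. Comput.* 17 (2007).
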